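\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\x}{\mathbf x}
\newcommand{\w}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\g}{\mathbf g}

\title{Learning Single-Index Models to Error $\opt+\eps$\\ in Polynomial Time via Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agnostic regression against single-index models $\x\mapsto\sigma(\w\cdot\x)$, with unknown weights and an unknown link, under the $L_2^2$-loss and with arbitrary bounded labels. The goal is loss $\opt+\eps$, with no multiplicative factor. Known algorithms for this goal take superpolynomial time, even for one logistic neuron with Gaussian inputs, and existing lower bounds have been read as evidence that this is unavoidable. We give improper learners that run in fully polynomial time in two settings.
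\begin{itemize}
\item For isotropic log-concave marginals and smooth sigmoidal links, we reach $\opt+\eps$ in time $\poly(d,1/\eps)$, with no bound on $\|\w\|_2$. Polynomial regression needs time $d^{\poly(1/\eps)}$ under the Gaussian, and $d^{\Theta(\log^2(1/\eps))}$ for a logistic neuron of unit norm.
\item For every marginal on the unit ball and links with slope bounded below and bounded third derivative, we reach $\opt+\eps$ in time $d\cdot\poly(1/\eps)$.
\end{itemize}
Both results come from a structural fact: a predictor that is stationary with respect to certain piecewise polynomials of \emph{constant} degree is as good as every model in the class. We also show that proper learning of a logistic neuron with bounded labels is hard for statistical query algorithms, which separates proper from improper learning under the Gaussian.
\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}

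A single-index model predicts a label by applying a monotone link to a linear function of the input. When the link is linear, least squares matches the best model in the class on any data. For a nonlinear link the class is not convex, and efficient learners have had to give up at least a constant factor in the loss. This paper is about the problem with no such factor.

\begin{definition}[Agnostic Regression with Bounded Labels]\label{def:problem}
Let $H\ge1$, and let $D$ be a distribution on $\R^d\times[-H,H]$. Write $F(h)=\E_{(\x,y)\sim D}[(h(\x)-y)^2]$, and for a class $\mathcal C$ of functions write $\opt=\inf_{f\in\mathcal C}F(f)$. An agnostic learner for $\mathcal C$ receives $\eps\in(0,1)$ and samples from $D$. With probability at least $9/10$, it returns an efficiently evaluable $h$ with $F(h)\le\opt+\eps$. It is \emph{proper} if $h\in\mathcal C$.
\end{definition}

We treat $H$ as a constant. The main case is $y\in[0,1]$ or $y\in\{0,1\}$, where $F$ is the Brier score of a probability forecast. Nothing is assumed about how $y$ depends on $\x$. The success probability can be amplified by repetition and validation.

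\paragraph{Related Prior Work}
Learners with error $\opt+\eps$ approximate the link by a polynomial whose degree grows with $1/\eps$ \cite{KKMS08}. Under the Gaussian, this costs $d^{O(\log^2(1/\eps))}$ for logistic neurons of unit norm \cite{GGK20,DKPZ21}, and $d^{\poly(1/\eps)}$ when the norm is unrestricted. On the unit ball, kernel methods cost $d\,(W/\eps)^{O(W)}$ for logistic neurons of norm $W$ \cite{SSS11}. For links of finite smoothness their cost is exponential in a power of $1/\eps$ \cite{GKKT17}.

Superpolynomial statistical query (SQ) lower bounds are known for logistic neurons under the Gaussian. However, the bound of \cite{GGK20} concerns maximizing correlation, and that of \cite{DKPZ21} places no bound on the labels. Neither covers Definition~\ref{def:problem}.

In polynomial time, Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ22} achieve $O(\opt)+\eps$ for a known sigmoidal link, any weight norm and isotropic log-concave marginals. Constant factors for unknown links appear in \cite{ZWDD24,WZDD25}. Approximation schemes for related classes achieve $(1+c)\,\opt+\eps$, with an exponent that diverges as $c\to0$ \cite{Dan15,DGKKS20,DIKM26}.

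Gollakota, Gopalan, Klivans and Stavropoulos \cite{GGKS23} study labels in $[0,1]$ under weak distributional assumptions. They obtain $O(\sqrt{\opt})+\eps$ for Lipschitz single-index models of bounded norm, and $O(\opt)+\eps$ for bi-Lipschitz links. They raise the question of reaching $\opt+\eps$, and point to lower bounds, including those above, as evidence against it. Their class contains the ReLU, for which distribution-free hardness is known \cite{DKMR22}. For smooth links, beginning with the logistic function, the question has remained open:
\begin{center}
\emph{Can a polynomial-time learner match the loss of the best\\ smooth single-index model on arbitrary bounded labels?}
\end{center}
We show that it can.

\subsection{Our Results}\label{sec:results}

\paragraph{Distributional Assumptions}
Our first result uses the density conditions of \cite{DKTZ22}. Throughout, $d\ge2$.

\begin{definition}[Well-behaved Distributions]\label{def:wb}
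A distribution on $\R^d$ is $(L,R)$-well-behaved if, for all orthonormal $\bu,\bv$, the pair $(\bu\cdot\x,\bv\cdot\x)$ has a density that is at least $L$ on $[-R,R]^2$ and at most $e^{-L\|\bz\|_2}/L$ at each $\bz\in\R^2$.
\end{definition}

Isotropic log-concave distributions qualify with absolute constants \cite{LV07}; see also \cite{DKTZ22}. The standard Gaussian qualifies for every $R$, with $L$ depending on $R$.

\paragraph{Learning Sigmoidal Links}
We use the sigmoidal activations of \cite{DKTZ22}, with an added condition on the second derivative.

\begin{definition}[Sigmoidal Single-Index Models]\label{def:sig}
A non-decreasing $C^2$ function $\sigma:\R\to[0,1]$ is $(\tau,\mu,\xi)$-sigmoidal if $\sigma'\ge\tau$ on $[-1,1]$ and $\max(\sigma'(z),|\sigma''(z)|)\le\xi e^{-\mu|z|}$ for all $z$. The class $\mathcal S$ consists of all functions
\[
\x\mapsto\sigma\big(r(\w\cdot\x-c)\big),\qquad \|\w\|_2=1,\quad r>0,\quad |c|\le R/2,
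\]
where $\sigma$ ranges over all $(\tau,\mu,\xi)$-sigmoidal links.
\end{definition}

The logistic and probit links are examples. Since $r$ is unrestricted, $\mathcal S$ runs from nearly linear functions to nearly Boolean ones.

\begin{theorem}[Informal: Learning Sigmoidal Links]\label{thm:inf1}
Under every well-behaved marginal, $\mathcal S$ is agnostically learnable in time $\poly(d,1/\eps)$.
\end{theorem}

The exponent of $1/\eps$ is absolute. The exponent of $d$ depends only on $L,R,\tau,\mu,\xi,H$. We obtain it by compactness and do not estimate it.

\paragraph{Learning Smooth Increasing Links}
If the link does not saturate, no density conditions are needed.

\begin{theorem}[Informal: Distribution-Free Learning]\label{thm:inf2}
Let the marginal be any distribution on the unit ball. The class of functions $\sigma(\w\cdot\x)$, with $\|\w\|_2\le1$ and any $\sigma:[-1,1]\to[0,1]$ satisfying $\sigma'\ge a$ and $|\sigma'''|\le B$, is agnostically learnable in time $d\cdot2^{O(B/a^2)}\poly(1/\eps)$. Logistic neurons of norm at most $W$ are agnostically learnable in time $d\cdot2^{O(W^2)}\poly(1/\eps)$.
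\end{theorem}

For these links, this lowers the approximation factor of \cite{GGKS23} to one. For the $L_2^2$-loss, it also removes $W$ from the exponent of $1/\eps$ in the kernel method of \cite{SSS11}.

\paragraph{Limits of Efficient Learning}
Theorem~\ref{thm:inf1} has bounded labels, bounded offsets and an improper output. For SQ algorithms, none of these can be dropped. Call a problem \emph{$n$-hard} if there is an $\eps>0$ such that, for all large $d$, no algorithm solves it with $2^{d^{1/4}}$ statistical queries of tolerance $d^{-n/8}$.

\begin{theorem}[SQ Lower Bounds]\label{thm:lower}
Let the marginal be the standard Gaussian and $\sigma$ the logistic function.
\begin{enumerate}
\item[(a)] For every $n$ there is an $H$ for which agnostically learning $\{\sigma(\w\cdot\x):\|\w\|_2=1\}$ is $n$-hard.
\item[(b)] With labels in $\{0,1\}$, agnostically learning $\{\sigma(\w\cdot\x-c):\w\in\R^d,c\in\R\}$ is $n$-hard for every $n$.
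\item[(c)] There is an absolute constant $H$ for which \emph{proper} agnostic learning of $\{\sigma(\w\cdot\x):\w\in\R^d\}$ is $n$-hard for every $n$.
\end{enumerate}
\end{theorem}

Part (a) is essentially the argument of \cite{DKPZ21} and is included for comparison. The proof is in Appendix~\ref{app:lower}.

\paragraph{Techniques}
We start from the key idea of \cite{DKTZ22}. The gradient of the $L_2^2$-loss of a sigmoid sees only a band around its threshold. In that band, monotonicity gives a signal that is quadratic in a weighted distance to the comparator $f$, while Cauchy--Schwarz makes the noise only linear in that distance. As long as the band is not too thin, a stationary point is therefore within distance $O(\|y-f\|_2)$ of $f$.

The gradient is linear in the labels. We can therefore replace $y$ by any predictor $h$ that produces the same gradients, and obtain distance $O(\|h-f\|_2)$ instead. We then show that a piecewise polynomial of constant degree approximates $f$ in $L_1$ up to a small multiple of the \emph{squared} distance. The term $\|h-f\|_2^2$ in the expansion of $F(f)-F(h)$ pays for this error in full, so the degree need not grow as $\eps\to0$.

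Several ingredients come from elsewhere. The quadratic term is what gives improper estimators fast statistical rates \cite{Aud07,BZ21}; here it absorbs approximation error. Localization to bands follows \cite{ABL17}, and was combined with polynomial regression in \cite{Dan15}. Refitting the link inside the gradient goes back to \cite{KS09}. Our final descent procedure is the boosting loop used for multicalibration \cite{HKRR18,GHKRS23}.

\section{Preliminaries}

\paragraph{Basic Notation}
Vectors are in boldface. For functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms under the marginal of $\x$. Running times count arithmetic operations.

\paragraph{Asymptotic Notation}
We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on $L,R,\tau,\mu,\xi,H$. The same dependence is allowed for the constants named $C,C_0,C_1$ in Section~\ref{sec:sig}.

\paragraph{Stationary Predictors}
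The following definition says that $F$ has small derivative at $h$ along $h$ itself and along piecewise polynomials.

\begin{definition}[Stationarity]\label{def:stat}
Let $\mathcal P$ be a family of subsets of $\R^d$. A function $h:\R^d\to[-H,H]$ is $(\mathcal P,m,\kappa)$-stationary if $|\E[(y-h)h]|\le\kappa$ and
\[
\big|\E[(y-h(\x))\,\1_S(\x)\,(\bv\cdot\x)^j]\big|\le\kappa
\qquad\text{for all }S\in\mathcal P,\ \ 0\le j\le m,\ \ \|\bv\|_2\le1 .
\]
\end{definition}

Expanding the square gives $F(h)-F(f)=2\E[(y-h)(f-h)]-\|f-h\|_2^2$. Since $|y-h|\le2H$, every integrable $q$ satisfies
\begin{equation}\label{eq:basic}
F(h)-F(f)\ \le\ 2\E[(y-h)(q-h)]+4H\|f-q\|_1-\|f-h\|_2^2 .
\end{equation}

\section{The Landscape of the $L_2^2$-Loss for Sigmoidal Links}\label{sec:sig}

In this section the marginal is $(L,R)$-well-behaved. Put $\rho=\min(1,R/2)$ and $\lambda=L/2$, and fix a resolution $0<\omega\le\rho/2$.

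The \emph{slabs} of a unit vector $\bu$ are the sets $\{k\omega\le\bu\cdot\x<(k+1)\omega\}$ for $k\in\Z$. A \emph{band} is a pair $(c,b)$ of multiples of $\omega$ with $|c|\le R/2$ and $\omega\le b\le\rho$. Its \emph{localized gradient} is
\[
\g_{c,b}(\bu)=(\mathbf I-\bu\bu^\top)\sum_S\E\big[y\,\1_S(\x)\,(\x-\E[\x\mid S])\big],
\]
where $S$ runs over the slabs of $\bu$ inside $\{c-b\le\bu\cdot\x<c+b\}$. Up to a negative scalar, this is the tangential gradient of the loss of a ramp neuron of slope $1/b$, with the ramp's prediction replaced by the mean label of each slab. It does not involve the link.

\begin{definition}[Exhaustive Sets]\label{def:exh}
A set $U$ of unit vectors is \emph{exhaustive} if, for every unit vector $\w$ and every band $(c,b)$, some $\bu\in U$ satisfies $\bu\cdot\w\ge0$ and $\g_{c,b}(\bu)\cdot\w\le2\omega^2$.
\end{definition}

Section~\ref{sec:opt} shows that gradient iterates form such a set. Our main structural result is the following.

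\begin{theorem}[Stationary Predictors are Optimal]\label{thm:land}
There is an integer $m$, depending only on $L,R,\tau,\mu,\xi,H$, with the following property. Let $U$ be exhaustive, and let $\mathcal P$ consist of the slabs of all $\bu\in U$. If $h$ is $(\mathcal P,m,\omega^3)$-stationary, then $F(h)-F(f)\lesssim\omega$ for every $f\in\mathcal S$.
\end{theorem}

\paragraph{Coordinates and Weighted Distance}
Fix $f(\x)=\sigma(r(\w\cdot\x-c))\in\mathcal S$ with $c\in\omega\Z$. Given a unit vector $\bu$ with $\bu\cdot\w\ge0$, write $\w=\cos\theta\,\bu+\sin\theta\,\bv$, where $\bv\perp\bu$ is a unit vector and $\theta\in[0,\pi/2]$. Set
\[
t=\bu\cdot\x-c,\qquad s=\bv\cdot\x-c\tan(\theta/2),\qquad \alpha=r\cos\theta,\qquad \beta=r\sin\theta .
\]
Since $\cos\theta+\sin\theta\tan(\theta/2)=1$, we have $f=\sigma(\alpha t+\beta s)$. Both shifts are at most $R/2$ in absolute value, so the density $\gamma$ of $(t,s)$ satisfies
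\begin{equation}\label{eq:dens}
\gamma\ge L\ \text{ on }[-\rho,\rho]^2,\qquad \gamma(t,s)\lesssim e^{-\lambda|t|}e^{-\lambda|s|}.
\end{equation}
Define
\[
\beta_-=\min(\beta,1),\qquad \beta_+=\max(\beta,1),\qquad \ell=\min(1,\beta_+/\alpha),\qquad \Lambda(\bu)=\beta_-^2\,\ell ,
\]
with $\ell=1$ if $\alpha=0$. Informally, $f$ varies within slabs over a range of $t$ of width $\ell$, and it varies there by $\beta_-$. When $\beta\le1\le\alpha$ we have $\Lambda=\beta^2/\alpha$, the square of the orthogonal part of the weighted norm of \cite{DKTZ22}.

In the variable $t$, the slabs are the intervals $[k\omega,(k+1)\omega)$. Let $[t]$ be the endpoint of the interval containing $t$ that is farther from $0$, and put $\tilde f=\sigma(\alpha[t]+\beta s)$. For fixed $s$, the function $f$ is monotone in $t$ with values in $[0,1]$, so $\int|f-\tilde f|\,dt\le\omega$. By \eqref{eq:dens},
\begin{equation}\label{eq:disc}
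\|f-\tilde f\|_2^2\le\|f-\tilde f\|_1\lesssim\omega .
\end{equation}

The theorem follows from two propositions. The first bounds $\Lambda$ by the distance from $f$ to $h$, however noisy the labels are.

\begin{proposition}[Alignment]\label{prop:align}
Let $U$ be exhaustive and let $h$ be $(\mathcal P,1,\omega^3)$-stationary. Then some $\bu\in U$ satisfies $\bu\cdot\w\ge0$ and $\Lambda(\bu)\le C_0(\|h-f\|_2^2+\omega)$.
\end{proposition}

\begin{proposition}[Constant-Degree Approximation]\label{prop:approx}
For every $\delta>0$ there are $m\ge1$ and $A$, depending only on $\delta,L,R,\mu,\xi$, such that the following holds for every unit $\bu$ with $\bu\cdot\w\ge0$. There is a function $q=\sum_S\1_S\,p_S(\bv\cdot\x)$ with
\[
\|f-q\|_1\le\delta\Lambda(\bu)+C\omega ,
\]
where the sum is over at most $3/\omega^2$ slabs of $\bu$, and each $p_S$ is a polynomial of degree at most $m$ with coefficients in $[-A,A]$.
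\end{proposition}

\subsection{Proof of Proposition~\ref{prop:align}}

Write $\Delta=\|h-f\|_2^2+\omega$. Fix for now a unit vector $\bu$ with $\bu\cdot\w\ge0$, and a band $(c,b)$ centered at the offset of $f$. By \eqref{eq:dens}, each of the $2b/\omega$ slabs $S$ of the band has $\pr[S]\gtrsim\omega$ and $\E[\1_S(1+s^2)]\lesssim\omega$. Put
\[
\chi=\sum_S\1_S\,(s-\E[s\mid S])=\sum_S\1_S\,(\bv\cdot\x-\E[\bv\cdot\x\mid S]).
\]
The conditional means are bounded by a constant. Hence
\begin{equation}\label{eq:chi}
\g_{c,b}(\bu)\cdot\w=\sin\theta\;\E[y\chi],\qquad \|\chi\|_2^2\lesssim b,\qquad |\E[(y-h)\chi]|\lesssim\omega ,
\end{equation}
where the last bound uses stationarity and requires $\bu\in U$. It is this bound that lets us replace $y$ by $h$.

\begin{lemma}\label{lem:signal}
We have $\beta_-\min(b,\ell)\lesssim\max(\E[h\chi],0)+\sqrt{b\Delta}$.
\end{lemma}

\begin{proof}
Split $\E[h\chi]=I_1+I_2$, where $I_1=\E[(h-\tilde f)\chi]$ and $I_2=\E[\tilde f\chi]$.

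\emph{The contribution of the noise.} Cauchy--Schwarz, \eqref{eq:disc} and \eqref{eq:chi} give $|I_1|\lesssim\sqrt{b\Delta}$.

\emph{The contribution of the comparator.} On a slab $S$ we have $\tilde f=\sigma(z+\beta s)$, where $z=\alpha[t]$ is constant. Let $P_S$ be the law of $s$ restricted to $S$, a measure of total mass $\pr[S]$. The slab contributes
\begin{equation}\label{eq:cov}
\frac1{2\pr[S]}\iint\big(\sigma(z+\beta s)-\sigma(z+\beta s')\big)(s-s')\,dP_S(s)\,dP_S(s')
\end{equation}
to $I_2$. The integrand is non-negative because $\sigma$ is monotone.

Let $M=(\rho/4)\min(b,\ell)$, and suppose that $|[t]|\le M$ on $S$. Since $\alpha\ell\le\beta_+$, we have $|z|\le\rho\beta_+/4$. Consider the interval $[z-\beta\rho/2,\,z+\beta\rho/2]$. If $\beta\le1$, it lies inside $[-1,1]$. If $\beta>1$, it contains $[-\rho/4,\rho/4]$. In both cases $\sigma$ increases across it by at least $\tau\rho\beta_-/2$.

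Restrict \eqref{eq:cov} to $s\in[\rho/2,\rho]$ and $s'\in[-\rho,-\rho/2]$. Each of these intervals has $P_S$-mass at least $L\omega\rho/2$, and $\pr[S]\lesssim\omega$. So the slab contributes $\gtrsim\omega\beta_-$. The band contains $2\lfloor M/\omega\rfloor$ such slabs, and therefore $\beta_-M\lesssim I_2+\omega$. The lemma follows because $\omega\le\sqrt{b\Delta}$.
\end{proof}

We now choose the band. It should match the slope of $f$, but it must not be thinner than the noise level $\Delta$. This lower limit plays the role of the regularizer in \cite{DKTZ22}.

Let $K\ge1$ be a constant fixed below. If $K\Delta>\rho$, then any $\bu\in U$ with $\bu\cdot\w\ge0$ has $\Lambda\le1<K\Delta/\rho$, and we are done. Otherwise put
\[
\ell_0=\min(1,1/r),\qquad b_*=\max(\rho\ell_0,K\Delta)\in[\omega,\rho],\qquad b=\omega\lfloor b_*/\omega\rfloor\in[b_*/2,b_*].
\]
Take the vector $\bu\in U$ that Definition~\ref{def:exh} provides for $\w$ and $(c,b)$.

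If $\sin\theta\le\omega$, then $\Lambda\le\beta_-^2\beta_+/\alpha\le\beta/\alpha=\tan\theta\le2\omega$, and we are done. Otherwise \eqref{eq:chi} gives $\E[y\chi]\le2\omega$, and hence $\E[h\chi]\lesssim\omega\le\sqrt{b\Delta}$. By Lemma~\ref{lem:signal},
\begin{equation}\label{eq:key}
\beta_-\min(b,\ell)\le C_1\sqrt{b\Delta},
\end{equation}
where $C_1\ge1$ does not depend on $K$. Set $K=8C_1^2$. Note that $\ell\ge\ell_0$, since $\alpha\le r$.

\emph{Case 1: $\ell<b$.} Then $\rho\ell_0\le\ell<b_*$, so $b_*=K\Delta$. Hence $\Lambda\le\ell<K\Delta$.

\emph{Case 2: $\ell\ge b$.} By \eqref{eq:key}, $\beta_-^2\le C_1^2\Delta/b\le2C_1^2/K=1/4$. Thus $\beta\le1/2$, $\beta_+=1$ and $\alpha\ge r-1/2$. If $r\ge1$, this gives $\ell\le2/r=2\ell_0$. If $r<1$, then $\ell\le1=\ell_0$. In both cases $\ell\le2\ell_0\le4b/\rho$, and so
\[
\Lambda=\beta_-^2\ell\le\frac{C_1^2\Delta}{b}\cdot\frac{4b}{\rho}=\frac{4C_1^2}{\rho}\,\Delta .
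\]
This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}

We first treat a single slab. Let $\|\varphi\|_*=\int|\varphi(s)|e^{-\lambda|s|}\,ds$, and put $\zeta=\min(\lambda,\mu)/8$.

\begin{lemma}\label{lem:1d}
For every $\delta'>0$ there are $m\ge1$ and $A'$ with the following property. For every $(\tau,\mu,\xi)$-sigmoidal $\sigma$, every $z\in\R$ and every $\beta\ge0$, some polynomial $p$ of degree at most $m$, with coefficients in $[-A',A']$, satisfies
\[
\|\sigma(z+\beta s)-p(s)\|_*\le\delta'\,\beta_-^2\,e^{-\zeta|z|/\beta_+}.
\]
\end{lemma}

\begin{proof}
The case $\beta=0$ is trivial. For $\beta>0$ and any $\delta_0>0$, we construct two polynomials with errors at most
\[
\text{(i)}\quad\delta_0\beta_-^2,\qquad\qquad\text{(ii)}\quad C\beta_-^2e^{-2\zeta|z|/\beta_+},
\]
where $C$ does not depend on $\delta_0$. The better of the two has error at most the geometric mean of these bounds. Taking $\delta_0=\delta'^2/C$ then proves the lemma.

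\emph{(i)} Consider the non-decreasing functions $\R\to[0,1]$, together with the $C^2$ functions $\varphi$ satisfying $\varphi(0)=\varphi'(0)=0$ and $|\varphi''|\le\xi$. This family is relatively compact in $\|\cdot\|_*$. Indeed, Helly's selection theorem and the Arzel\`a--Ascoli theorem give pointwise convergent subsequences, and $1+\xi s^2$ dominates the family. Polynomials are dense in this norm, because the weight has a finite exponential moment. So there is a \emph{finite} set of polynomials, depending only on $\delta_0,\lambda,\xi$, that approximates every member of the family within $\delta_0$.

If $\beta\ge1$, we approximate the monotone function $\sigma(z+\beta s)$ directly. If $\beta<1$, we write
\[
\sigma(z+\beta s)=\sigma(z)+\sigma'(z)\beta s+\beta^2\varphi(s).
\]
Here $\varphi$ belongs to the family, and we replace it by its approximant. In both cases the degree and coefficients are bounded uniformly in $\sigma$, $z$ and $\beta$.

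\emph{(ii)} If $\beta\ge1$, use the constant $\sigma(+\infty)$ when $z\ge0$ and $\sigma(-\infty)$ when $z<0$. For $|s|\le|z|/(2\beta)$ the error is at most $(\xi/\mu)e^{-\mu|z|/2}$. The remaining values of $s$ have error at most $1$ and total weight $(2/\lambda)e^{-\lambda|z|/(2\beta)}$.

If $\beta<1$, use $\sigma(z)+\sigma'(z)\beta s$. By Taylor's theorem the error is at most $\xi\beta^2s^2e^{-\mu|z|/2}$ for $|s|\le|z|/2$, and at most $\xi\beta^2s^2$ everywhere. It remains to note that $\int_{|s|>|z|/2}s^2e^{-\lambda|s|}\,ds\lesssim e^{-\lambda|z|/4}$.
\end{proof}

Apply the lemma on each slab with $z=\alpha[t]$, and call the resulting piecewise polynomial $q_0$. By \eqref{eq:dens} and $|[t]|\ge|t|$,
\[
\|\tilde f-q_0\|_1\lesssim\delta'\beta_-^2\int e^{-\lambda|t|}e^{-\zeta\alpha|t|/\beta_+}\,dt
=\frac{2\delta'\beta_-^2}{\lambda+\zeta\alpha/\beta_+}\lesssim\delta'\Lambda .
\]
Choose $\delta'$ so that the left side is at most $\delta\Lambda$.

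Let $q$ equal $q_0$ on the slabs that meet $\{|t|\le1/\omega\}$, and zero elsewhere. There are at most $3/\omega^2$ such slabs. Since $0\le\tilde f\le1$, the error grows by at most $\pr[|t|>1/\omega]\lesssim\omega$. Passing from $\tilde f$ to $f$ costs $\lesssim\omega$ by \eqref{eq:disc}. Finally, $s$ and $\bv\cdot\x$ differ by a constant of size at most $R/2$, so the coefficients remain bounded when we rewrite the polynomials in $\bv\cdot\x$. \qed

\subsection{Proof of Theorem~\ref{thm:land}}

Let $f\in\mathcal S$. Round its offset toward zero to a multiple of $\omega$. Since $\sigma$ is monotone with values in $[0,1]$ and $\w\cdot\x$ has bounded density, this changes $f$ in $L_1$, and hence changes $F(f)$, by $\lesssim\omega$. So we may assume $c\in\omega\Z$.

Set $\delta=1/(4HC_0)$, and take $m$ and $A$ from Proposition~\ref{prop:approx}. The constant $C_0$ does not depend on $m$, so this choice is not circular. Take $\bu$ from Proposition~\ref{prop:align} and the corresponding $q$. Then
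\[
4H\|f-q\|_1\le\Lambda(\bu)/C_0+4HC\omega\le\|h-f\|_2^2+(1+4HC)\,\omega .
\]
Stationarity gives
\[
|\E[(y-h)(q-h)]|\le\big(3(m+1)A/\omega^2+1\big)\,\omega^3\lesssim\omega .
\]
When we substitute both bounds into \eqref{eq:basic}, the terms $\|h-f\|_2^2$ cancel. What remains is $F(h)-F(f)\lesssim\omega$. \qed

\section{The Landscape of the $L_2^2$-Loss for Smooth Increasing Links}\label{sec:smooth}

In this section the marginal is any distribution on the unit ball.

\begin{definition}[Smooth Increasing Single-Index Models]
For $a>0$ and $m\ge2$, the class $\mathcal T(a,m)$ consists of the functions $\sigma(\w\cdot\x)$ with $\|\w\|_2\le1$, where $\sigma:[-1,1]\to[0,1]$ is $C^2$, satisfies $\sigma'\ge a$, and has $\sigma''$ uniformly within $a^2/(4H)$ of a polynomial of degree at most $m-2$.
\end{definition}

The accuracy required here does not involve $\eps$. If $|\sigma'''|\le B$, Jackson's theorem allows $m=O(1+HB/a^2)$.

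For the logistic link $1/(1+e^{-Wz})$ with $W\ge1$, we may take $a=e^{-W}/4$. Its second derivative is analytic and $O(W^2)$ on the strip $|\mathrm{Im}\,z|\le\pi/(2W)$. Bernstein's theorem gives approximation error $O(W^3)e^{-\Omega(m/W)}$, so $m=O(W^2)$ suffices for constant $H$.

Because the link is invertible, the value of $h$ already locates $\w\cdot\x$ up to the discrepancy between $h$ and $f$. The level sets of $h$ can therefore replace the slabs.

\begin{theorem}[Stationary Predictors for Increasing Links]\label{thm:land2}
Let $0<\omega\le1$, and let $\mathcal P_h$ consist of the sets $S_k=\{k\omega\le h<(k+1)\omega\}$. If $h$ is $(\mathcal P_h,m,\kappa)$-stationary, then every $f\in\mathcal T(a,m)$ satisfies
\[
F(h)\le F(f)+\omega^2+50H3^m\kappa/\omega .
\]
\end{theorem}

\begin{proof}
Let $f=\sigma(\w\cdot\x)$ and $\delta=a^2/(4H)$. Choose $z_k\in[-1,1]$ so that $\sigma(z_k)$ is the point of $\sigma([-1,1])$ nearest to $k\omega$. For $\x\in S_k$,
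\begin{equation}\label{eq:locate}
a\,|\w\cdot\x-z_k|\le|f(\x)-\sigma(z_k)|\le|f(\x)-k\omega|\le|f(\x)-h(\x)|+\omega .
\end{equation}
Let $p_k$ be the polynomial whose second derivative is the approximant of $\sigma''$ and whose value and slope at $z_k$ are those of $\sigma$. It has degree at most $m$, and $|\sigma(z)-p_k(z)|\le\delta(z-z_k)^2/2$ on $[-1,1]$. Put $q=\sum_k\1_{S_k}\,p_k(\w\cdot\x)$. By \eqref{eq:locate},
\[
4H\|f-q\|_1\le\tfrac12\,\E\big[(|f-h|+\omega)^2\big]\le\|f-h\|_2^2+\omega^2 .
\]

Since $a\le1/2$, we have $|p_k|\le2$ on $[-1,1]$, so the Chebyshev coefficients of $p_k$ are at most $4$ in absolute value. By the three-term recurrence, the coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$. Hence those of $p_k$ have absolute sum at most $6\cdot3^m$. At most $4H/\omega$ of the sets $S_k$ are non-empty, so stationarity gives $|\E[(y-h)(q-h)]|\le25H3^m\kappa/\omega$. The theorem now follows from \eqref{eq:basic}.
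\end{proof}

\section{Optimizing the Empirical $L_2^2$-Loss}\label{sec:opt}

We find a stationary predictor by gradient descent in function space. Let $\mathcal P$ be the union of $J$ partitions of $\R^d$. These are either the slab partitions of $J$ fixed vectors, or the single partition $\mathcal P_h$, which changes with $h$. Define the feature map and its correlation with the residual by
\[
\psi_h(\x)=\Big(h(\x),\ \big(\1_S(\x)\,\x^{\otimes j}\big)_{S\in\mathcal P,\,0\le j\le m}\Big),
\qquad \Gamma(h)=\E[(y-h(\x))\,\psi_h(\x)].
\]
Since $(\bv\cdot\x)^j=\langle\bv^{\otimes j},\x^{\otimes j}\rangle$, the bound $\|\Gamma(h)\|\le\kappa$ implies $(\mathcal P,m,\kappa)$-stationarity. Let $V$ be an upper bound on $H^2+J\sum_{j\le m}\E\|\x\|_2^{2j}$, so that $\E\|\psi_h\|^2\le V$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1: Descent to a Stationary Predictor.} Start with $h=0$ and repeat:
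\begin{enumerate}
\item Let $\widehat\Gamma$ be the average of $(y-h(\x))\psi_h(\x)$ over $N$ fresh samples.
\item If $\|\widehat\Gamma\|\le3\kappa/4$, return $h$.
\item Replace $h$ by $h+\langle\widehat\Gamma,\psi_h\rangle/V$, clipped to $[-H,H]$.
\end{enumerate}}}
\end{center}

\begin{lemma}\label{lem:boost}
Let $0<\kappa\le1$. For a suitable $N=\poly(V/\kappa)$, with probability at least $19/20$, Algorithm~1 returns a $(\mathcal P,m,\kappa)$-stationary predictor in time $d\cdot\poly(m,V/\kappa)$. The predictor can be evaluated within the same time.
\end{lemma}

\begin{proof}
Put $T=\lceil6H^2V/\kappa^2\rceil+1$ and $N=\lceil2000\,TH^2V/\kappa^2\rceil$. In each round, $\E\|\widehat\Gamma-\Gamma\|^2\le4H^2V/N$. By Markov's inequality and a union bound, with probability at least $19/20$ we have $\|\widehat\Gamma-\Gamma\|\le\kappa/4$ in each of the first $T$ rounds. Assume this event.

If the algorithm stops in one of these rounds, then $\|\Gamma\|\le\kappa$. In a round where it does not stop, $\|\Gamma\|\ge\kappa/2$. Clipping cannot increase the loss, so the new predictor $h'$ satisfies
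\[
F(h')\le F(h)-\frac{2\langle\widehat\Gamma,\Gamma\rangle-\|\widehat\Gamma\|^2}{V}
=F(h)-\frac{\|\Gamma\|^2-\|\widehat\Gamma-\Gamma\|^2}{V}\le F(h)-\frac{\kappa^2}{6V}.
\]
Since $F(0)\le H^2$, the algorithm stops within $T$ rounds.

The features are never written out. If $\x$ and $\x'$ share a cell in $J'$ of the partitions, then
\[
\langle\psi_h(\x),\psi_h(\x')\rangle=h(\x)h(\x')+J'\sum_{j\le m}(\x\cdot\x')^j .
\]
We store each sample with the value that the predictor had at it when it was drawn. Replaying the updates then evaluates $h$ at a new point with at most $TN$ such inner products.
\end{proof}

\subsection{Sigmoidal Links}

\begin{theorem}[Learning Sigmoidal Links]\label{thm:main}
Fix $L,R,\tau,\mu,\xi,H$, and let $m$ be the constant of Theorem~\ref{thm:land}. There is an algorithm that agnostically learns $\mathcal S$ under every $(L,R)$-well-behaved marginal, with time and sample complexity $\lesssim d^{O(m)}\eps^{-O(1)}$. The constants in both $O(\cdot)$ terms are absolute.
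\end{theorem}

The remaining step is to construct an exhaustive set.

\begin{lemma}[Gradient Iterates are Exhaustive]\label{lem:exh}
In time $\poly(d/\omega)$, with probability at least $19/20$, we can compute an exhaustive set $U$ with $|U|\lesssim\omega^{-6}$.
\end{lemma}

\begin{proof}
The vector $\g_{c,b}(\bu)$ is the projection onto $\bu^\perp$ of a sum of at most $2/\omega$ terms of the form
\[
\E[y\1_S\x]-\E[y\1_S]\,\E[\1_S\x]/\pr[S].
\]
Here $\pr[S]\gtrsim\omega$ and $\E\|\x\|_2^2\lesssim d$. By Chebyshev's inequality, $\poly(d/\omega)$ fresh samples give an estimate $\widehat\g\perp\bu$ with error at most $\omega^2$. The failure probability can be made small enough for a union bound over the $\lesssim\omega^{-6}$ estimates used below.

For a unit vector $\bv\perp\bu$, Cauchy--Schwarz gives $|\g_{c,b}(\bu)\cdot\bv|\le H\,\E[(\bv\cdot\x)^2]^{1/2}\lesssim1$. So all the estimates have norm at most some constant $G\ge1$. Put $T=\lceil9G^2/\omega^4\rceil$. For every band $(c,b)$ and both choices $\bz_0=\pm\mathbf e_1$, run
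\[
\bu_k=\frac{\bz_k}{\|\bz_k\|_2},\qquad \bz_{k+1}=\bz_k+\frac{\widehat\g_k}{G\sqrt T}\qquad(0\le k<T),
\]
where $\widehat\g_k$ estimates $\g_{c,b}(\bu_k)$. Let $U$ be the set of all the $\bu_k$. There are $\lesssim\omega^{-2}$ bands, so $|U|\lesssim\omega^{-6}$.

Each step is orthogonal to the current iterate, so $1\le\|\bz_k\|_2^2\le2$. Fix $\w$ and a band, and consider a run with $\bz_0\cdot\w\ge0$. If $\widehat\g_k\cdot\w>\omega^2$ for all $k<T$, then $\bz_T\cdot\w>\sqrt T\omega^2/G\ge3$, which is impossible. Take the first $k$ with $\widehat\g_k\cdot\w\le\omega^2$. All earlier steps increased the inner product with $\w$, so $\bu_k\cdot\w\ge0$. Moreover, $\g_{c,b}(\bu_k)\cdot\w\le2\omega^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\omega$ be a sufficiently small constant multiple of $\eps$. Compute $U$ by Lemma~\ref{lem:exh}, and run Algorithm~1 on the slabs of $U$ with $\kappa=\omega^3$. The coordinates of $\x$ have exponential tails, so $\E\|\x\|_2^{2j}\le d^j\max_i\E[x_i^{2j}]\lesssim d^m$ for $j\le m$. We may therefore take $V\lesssim\omega^{-6}d^m$. Both steps succeed with probability at least $9/10$, and Theorem~\ref{thm:land} then gives $F(h)\le\opt+\eps$.
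\end{proof}

\subsection{Smooth Increasing Links}

\begin{theorem}[Learning Smooth Increasing Links]
Under every marginal on the unit ball, $\mathcal T(a,m)$ is agnostically learnable with $\poly(2^m,H,1/\eps)$ samples, in time $d\cdot\poly(2^m,H,1/\eps)$.
\end{theorem}

\begin{proof}
Run Algorithm~1 with $\mathcal P=\mathcal P_h$, $V=H^2+m+1$, $\omega=\sqrt{\eps/2}$ and $\kappa=\eps\omega/(100H3^m)$. Then apply Lemma~\ref{lem:boost} and Theorem~\ref{thm:land2}.
\end{proof}

With the values of $m$ computed in Section~\ref{sec:smooth}, this gives Theorem~\ref{thm:inf2}.

\appendix
\section{Omitted Proofs from Section~\ref{sec:results}}\label{app:lower}

A statistical query is a function $Q(\x,y)\in[-1,1]$, and the oracle returns $\E[Q]$ up to the tolerance. In this appendix, $\x$ and $s$ are standard Gaussian and $\sigma$ is the logistic function. We use the hidden-direction method of \cite{DKS17,DKPZ21}.

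Fix two label values $y_0<y_1$ and bounded functions $\nu,\varphi:\R\to\R$, with $\E[\varphi(s)s^j]=0$ for $0\le j\le n$. For a unit vector $\bv\perp\mathbf e_1$, put $\varphi_\bv(\x)=\varphi(\bv\cdot\x)$. Let $D_0$ and $D_\bv$ have labels in $\{y_0,y_1\}$, with conditional means $\nu(x_1)$ and $\nu(x_1)+\varphi_\bv(\x)$ respectively. We require both means to lie in $[y_0,y_1]$.

On two points, $y^2$ is an affine function of $y$, so $\E[y^2]$ is the same under $D_0$ and $D_\bv$. The two losses are therefore related by
\begin{equation}\label{eq:plant}
F_\bv(h)=F_0(h)-2\E[\varphi_\bv h].
\end{equation}
Clipping does not increase the loss, so we may assume that all hypotheses take values in $[y_0,y_1]$.

\begin{lemma}\label{lem:sq}
Let $d$ be large, and consider an algorithm that makes at most $2^{d^{1/4}}$ queries of tolerance $d^{-n/8}$. There are a vector $\bv$ and a valid oracle for $D_\bv$ such that, with probability at least $1/2$, its output satisfies $F_\bv(h)\ge F_0(h)-2d^{-n/8}$.
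\end{lemma}

\begin{proof}
Random choice gives a set $\mathcal V$ of $2^{\Omega(\sqrt d)}$ unit vectors in $\mathbf e_1^\perp$ whose pairwise inner products are at most $d^{-1/4}$ in absolute value. The Hermite expansion of $\varphi$ starts at degree $n+1$ or higher. Hence $|\E[\varphi_\bu\varphi_\bv]|\le d^{-(n+1)/4}\|\varphi\|_2^2$ for distinct $\bu,\bv\in\mathcal V$.

Let $\psi$ be a function bounded by a constant, and suppose that $k$ vectors of $\mathcal V$ have $|\E[\varphi_\bv\psi]|>d^{-n/8}$. Sum the corresponding $\varphi_\bv$ with the appropriate signs and apply Cauchy--Schwarz. This gives
\[
k^2d^{-n/4}\le O\big(k+k^2d^{-(n+1)/4}\big),
\]
so $k=O(d^{n/4})$ for large $d$.

The expectations of a query $Q$ under $D_\bv$ and $D_0$ differ by $\E[\varphi_\bv\psi]$, where $\psi=(Q(\cdot,y_1)-Q(\cdot,y_0))/(y_1-y_0)$. Fix the random bits of the algorithm and answer every query with its expectation under $D_0$. For all but $O(2^{d^{1/4}}d^{n/4})=o(|\mathcal V|)$ vectors $\bv$, these answers are valid for $D_\bv$ and the output has $|\E[\varphi_\bv h]|\le d^{-n/8}$. Averaging over the random bits and using \eqref{eq:plant} proves the lemma.
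\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

We use the following observation twice. If $\bar f:\R\to\R$ is bounded and not almost everywhere constant, then $1,s,\dots,s^n,\bar f$ are linearly independent in Gaussian $L_1$. So there is a bounded $\varphi$ with $\E[\varphi s^j]=0$ for $j\le n$ and $\E[\varphi\bar f]=1$.

\paragraph{Part (a)}
Take this $\varphi$ for $\bar f=\sigma$. Let $\nu=1/2$, and let the labels be $\pm H$ with $H=1+\|\varphi\|_\infty$. Every $h$ has $F_0(h)\ge F_0(\nu)$, whereas \eqref{eq:plant} gives
\[
F_\bv\big(\sigma(\bv\cdot\x)\big)\le F_0(\nu)+\tfrac14-2 .
\]
By Lemma~\ref{lem:sq}, the problem is $n$-hard with $\eps=1$.

\paragraph{Part (b)}
Let $c>1$ and $p=\pr[s>c]$. Let $\psi$ be the function supported on $[-1,1]$ that is a polynomial of degree at most $n$ there and satisfies $\E[\psi s^j]=\E[\1\{s>c\}s^j]$ for $j\le n$. These moments are $O_n(c^np)$, and $\psi$ depends linearly on them. Hence $\|\psi\|_\infty\le\nu$, where $\nu=C_nc^np$ and $C_n$ depends only on $n$. Since $c^{2n}p\to0$ as $c\to\infty$, we can fix $c$ so that $\nu\le1/2$ and $\nu^2\le p/2$.

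Put $\varphi=(1-\nu)(\1\{s>c\}-\psi)$. Then $\nu+\varphi$ equals $1$ for $s>c$ and lies in $[0,2\nu]$ otherwise, so labels in $\{0,1\}$ are possible. The function $f=\1\{\bv\cdot\x>c\}$ is an $L_2$ limit of neurons in the class, and
\[
F_\bv(f)-F_0(\nu)=\|f-\nu\|_2^2-2(1-\nu)p=\nu^2-p\le-p/2 .
\]
Every $h$ has $F_0(h)\ge F_0(\nu)$. By Lemma~\ref{lem:sq}, the problem is $n$-hard with $\eps=p/4$.

\paragraph{Part (c)}
We construct labels that depend only on $x_1$ but whose best neuron does not. Let $\mathcal K$ be the $L_2$ closure of $\{\sigma(\alpha x_1+\beta s):\alpha,\beta\in\R\}$, where $s$ is independent of $x_1$. It is compact, and consists of these neurons together with the halfspaces through the origin. The members that do not depend on $s$ form the set $\mathcal K_0=\{\sigma(\alpha x_1):\alpha\in[-\infty,\infty]\}$.

The Gaussian distribution function $\Phi(x_1)$ is not a mixture $\int\sigma(\alpha x_1)\,d\pi(\alpha)$ of members of $\mathcal K_0$. If it were, then for every finite $A\ge0$ and almost every $x_1>0$ we would have
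\[
1-\Phi(x_1)\ge\pi([-\infty,A])\,\sigma(-Ax_1).
\]
Letting $x_1\to\infty$ forces $\pi([-\infty,A])=0$. So $\pi$ would be the point mass at $+\infty$, and the mixture would be a step function.

The mixtures form a compact convex subset of $L_1$. By the Hahn--Banach theorem there is a bounded function $\nu(x_1)$ with
\[
\E[\nu\Phi]\ge1+\max_{f\in\mathcal K_0}\E[\nu f].
\]
Set $H=1+\|\nu\|_\infty$, which does not depend on $n$, and let the labels be $\pm H$. Then $F_0(f)=H^2+\|f\|_2^2-2\E[\nu f]$. The halfspace $\1\{x_1+s>0\}$ has conditional mean $\Phi(x_1)$ given $x_1$, so its loss is smaller than that of every member of $\mathcal K_0$.

Consequently, a minimizer $f_*$ of $F_0$ over $\mathcal K$ lies outside $\mathcal K_0$, and $\bar f(s)=\E_{x_1}[f_*(x_1,s)]$ is not constant. By the observation above, rescaled, there is a $\varphi$ with $|\varphi|\le1$, with vanishing moments up to degree $n$, and with $\eps:=\E[\varphi\bar f]>0$.

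Under $D_\bv$, the function $f_*(x_1,\bv\cdot\x)$ shows that $\opt\le F_0(f_*)-2\eps$. On the other hand, $D_0$ is invariant under rotations that fix $\mathbf e_1$, so every neuron $h=\sigma(\w\cdot\x)$ has $F_0(h)\ge F_0(f_*)$. By Lemma~\ref{lem:sq}, with probability at least $1/2$ a proper learner has excess loss at least $2\eps-2d^{-n/8}$, which exceeds $\eps$ for large $d$. \qed

\end{document}
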